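# The price of learning the number of repetitions in the Sobol method for stochastic computer models

Claude

*Autonomous unpublished manuscript*

**Abstract.** To estimate the Sobol indices of a stochastic computer model with $T$ runs, one must divide the runs between explorations of the input space and repetitions. The best division depends on the model. Mazo learns it from a pilot sample, at the price of a relative excess of variance of order $T^{-2/5}$. We find the order of the smallest possible price. In Mazo's criterion, which treats the number of repetitions as a real number, a sequential procedure without tuning parameters achieves $(\log T)/T$, and this rate is minimax optimal. For the actual variance, with integer numbers of repetitions, the rate $1/T$ is achieved at every nondegenerate model with a finite fourth moment. Under a scale-free moment condition, the minimax rate for the actual variance is $(\log n)/n+1/(m\sqrt n)$, where $m$ and $n$ are the numbers of repetitions and explorations of the oracle. This holds over the whole range of noise levels. No two-stage procedure attains these minimax rates.

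**Keywords:** Sobol index; stochastic model; nested Monte Carlo; adaptive allocation; minimax.

**Contents**

1. Introduction
2. Sensitivity analysis with repetitions
3. The balance between explorations and repetitions
4. Two sequential procedures
5. Illustration
6. Discussion

Appendix A. Proofs

Appendix B. Moment calculations

## 1 Introduction

Sobol indices [13] measure how much of the variability of a model output $Y$ is due to each input. The index of the input $X_j$ is
$$S_j=\frac{\operatorname{Var}\mathrm E(Y\mid X_j)}{\operatorname{Var}Y},\qquad j=1,\dots,p.$$
It is usually estimated by Monte Carlo sampling. When the model is stochastic, a run can be spent on a new input or on repeating an old one, and the best compromise is unknown in advance.

Mazo [6] defined an optimal number of repetitions and proposed to estimate it from a pilot sample, which is then discarded. His Theorem 3 shows that, under an envelope condition with eight moments, the resulting excess-of-variance is of order $T^{-2/5}$ in probability. It also shows that, when the pilot estimator has a nonzero leading bias, no calibration of that procedure does better. He suggests aggregating the two stages as a question for further research.

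Pilot samples are also used in nested simulation by Sun, Apley and Staum [15], Kouye and Mazo [5], and Zhang and Chen [16]. To our knowledge, these works do not determine the cost of learning the allocation. The closest general result is due to Neufeld et al. [9], who choose among finitely many bounded Monte Carlo estimators with bandit algorithms. With equal costs, their relative excess has the optimal order $(\log T)/T$ at a fixed problem. With unequal costs, as here, they obtain $T^{-1/2}$ up to logarithms. In our problem there are infinitely many candidates, the outputs are unbounded, and the best number of repetitions may be as large as the budget.

We consider all sequential choices of the numbers of repetitions and of the weights given to the explorations, and prove three results.

* In the criterion of [6], the rate $T^{-2/5}$ improves to $(\log T)/T$. The bound holds in expectation and is minimax optimal.
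* The actual variance can be kept within a factor $1+O(1/T)$ of the oracle's at every nondegenerate model with $\mathrm EY^4<\infty$. The logarithm of the bandit problem is absent.
* The worst-case excess of the actual variance is determined up to constants, jointly in the budget and the noise level.

Several tools are borrowed. Removing the bias of nested estimators with a bounded number of repetitions is the idea of [15]. Expressing an excess of variance as a regret follows [9]. Growing stages and clipped plug-in rules are used in adaptive Neyman allocation [2, 8, 17]. Boosting by a median goes back to [7]. Summing van Trees bounds over time is done in [4], and the exponent $1/3$ for two stages is familiar from batched bandits [11]. The main new difficulty is to locate a number of repetitions of unknown magnitude with only moment assumptions.

Section 2 sets up the estimators and Section 3 defines the excess-of-variance. Section 4 contains the procedures and the theorems. An example and a discussion follow. The proofs are in the appendices.

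## 2 Sensitivity analysis with repetitions

### 2.1 The indices

Let $Y=f(X,Z)$, where the real inputs $X_1,\dots,X_p$, $p\ge2$, and the unobserved noise $Z$ are independent. Assume throughout that $\mathrm EY^4<\infty$. Put $g(x)=\mathrm Ef(x,Z)$ and $D_j=\mathrm E[\mathrm E(Y\mid X_j)^2]$. The two kinds of indices in [6] are
$$S_j'=\frac{D_j-(\mathrm EY)^2}{\operatorname{Var}Y},\qquad S_j''=\frac{D_j-(\mathrm EY)^2}{\operatorname{Var}g(X)}.$$
For both kinds, the vector $D=(D_1,\dots,D_p)$ determines the ranking of the inputs. The criterion of [6] is a bound on the ranking error, and that bound is a constant multiple of $\mathrm E|\hat D-D|^2$. We work directly with this mean squared error.

### 2.2 Sequential estimation

An *exploration* is a draw of two independent copies $X,\tilde X$. Let $\tilde X_{-0}=X$, and let $\tilde X_{-j}$ be $\tilde X$ with its $j$th coordinate replaced by $X_j$. A *repetition* consists of the $p+1$ runs $Y_j=f(\tilde X_{-j},Z_j)$, $0\le j\le p$, with fresh independent noises. The budget allows $N=T/(p+1)$ repetitions in all, where $N$ is an integer.

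Write $g_j=g(\tilde X_{-j})$ and $\varepsilon_j=Y_j-g_j$. Define three vectors indexed by $1\le j\le p$, and their second moments:
$$H_1=(g_0g_j-D_j)_j,\quad H_2=(g_0\varepsilon_j+g_j\varepsilon_0)_j,\quad H_3=(\varepsilon_0\varepsilon_j)_j,\quad \zeta_l=\mathrm E|H_l|^2 .$$
We always assume that the model is nondegenerate, meaning that $\zeta_1>0$.

An exploration with $m$ repetitions gives $\xi=(\bar Y_0\bar Y_j)_j$, where bars denote averages over the repetitions. We have
$$\xi-D=H_1+(g_0\bar\varepsilon_j+g_j\bar\varepsilon_0)_j+(\bar\varepsilon_0\bar\varepsilon_j)_j. \tag{1}$$
The three terms are centered and orthogonal. Hence, as in [6],
$$\mathrm E\xi=D,\qquad \mathrm E|\xi-D|^2=\frac{v(m)}m,\qquad v(m)=\zeta_1m+\zeta_2+\frac{\zeta_3}m. \tag{2}$$

**Definition 1.** At step $i$, a *procedure* either stops or chooses an integer $m_i\ge1$ and a weight $w_i\ge0$. It may use all past inputs and outputs and independent randomization. It then draws a fresh exploration with $m_i$ repetitions, giving $\xi_i$. It must satisfy $\sum m_i\le N$ and $\sum w_i=1$, and it returns $\hat D=\sum w_i\xi_i$.

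The two-stage procedure of [6] is the case of zero weights in the pilot and equal weights afterwards.

**Proposition 1.** *Every procedure is unbiased, and*
$$\mathrm E|\hat D-D|^2=\mathrm E\sum_i w_i^2\frac{v(m_i)}{m_i}\ \ge\ \frac1N\min_{m\in\{1,2,\dots\}}v(m).$$

## 3 The balance between explorations and repetitions

### 3.1 The excess-of-variance

The *noise-to-signal ratio* is $m^*=\sqrt{\zeta_3/\zeta_1}$. When positive, it minimizes $v$ over the positive reals. Let $\nu(\mu)$ be the least integer $m\ge1$ with $m(m+1)\ge\mu^2$; this rounding appears in [1, 6]. It minimizes $m+\mu^2/m$ over the positive integers, and
$$|\nu(\mu)-\mu|\le1,\qquad \nu(\mu)\ge\mu/\sqrt2. \tag{3}$$
Thus $m^\dagger=\nu(m^*)$ is an optimal number of repetitions.

Theorem 3 of [6] disregards rounding and evaluates $v$ at a real estimate of $m^*$. To cover that convention, we let a procedure announce a real number $\hat m_i>0$ together with $m_i$.

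**Definition 2.** The *excess-of-variance* and, when $\zeta_3>0$, the *relaxed excess-of-variance* are
$$\mathcal E=\frac{N\,\mathrm E|\hat D-D|^2}{v(m^\dagger)}-1,\qquad 
\mathcal E^*=\frac N{v(m^*)}\,\mathrm E\sum_iw_i^2\frac{v(\hat m_i)}{m_i}-1 .$$

For the procedure of [6], $\mathcal E^*$ is the expectation of the variable $\widehat E_{K,m_0}$ studied there. The quantity $\mathcal E$ measures the variance actually incurred.

### 3.2 Estimating the noise-to-signal ratio

Suppose $\zeta_3>0$. Write $\|H\|_r=(\mathrm E|H|^r)^{1/r}$ and
$$\kappa=\max\left(\frac{\|H_1\|_4^2}{\zeta_1},\ \frac{\|H_2\|_4^2}{\sqrt{\zeta_1\zeta_3}},\ \frac{\|H_3\|_4^2}{\zeta_3}\right).$$
This number is finite if $\mathrm EY^8<\infty$, and so under the assumptions of [6]. Replacing $f$ by $ag+b(f-g)$, with $a,b>0$, leaves $\kappa$ unchanged and multiplies $m^*$ by $b^2/a^2$. A bound on $\kappa$ therefore does not restrict the noise level.

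Take $n\ge2$ explorations with $m\ge2$ repetitions each, and put $h=\lfloor m/2\rfloor$. In exploration $i$, let $A_{ij}$ and $A'_{ij}$ be the averages of $Y_j$ over the first $h$ and the next $h$ repetitions. Set $Q_i=(A_{i0}A_{ij})_j$, $Q_i'=(A'_{i0}A'_{ij})_j$, and
$$\hat\zeta_1=\frac1{2\lfloor n/2\rfloor}\sum_{i=1}^{\lfloor n/2\rfloor}\langle Q_{2i}-Q_{2i-1},\,Q'_{2i}-Q'_{2i-1}\rangle,$$
$$\hat\zeta_3=\frac{h^2}{4n}\sum_{i=1}^n\sum_{j=1}^p(A_{i0}-A'_{i0})^2(A_{ij}-A'_{ij})^2 .$$

**Lemma 1.** *These estimators are unbiased. For an absolute constant $C$,*
$$\|\hat\zeta_1-\zeta_1\|_2\le \frac{C\kappa}{\sqrt n}\Big(\zeta_1+\frac{\zeta_3}{m^2}\Big),\qquad \|\hat\zeta_3-\zeta_3\|_2\le \frac{C\kappa}{\sqrt n}\,\zeta_3 .$$

The first bound is poor when $m$ is much smaller than $m^*$. This is why Algorithm 2 below approaches $m^*$ gradually.

## 4 Two sequential procedures

### 4.1 The procedures

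The first procedure learns from the inputs and the first repetition of each exploration. These observations are i.i.d. whatever the $m_i$ are, so learning continues even when $m_i=1$.

A block of $2b$ such observations produces a *vote* as follows. On the first $b$ pairs $(X,Y_0)$, fit the nearest neighbour regression estimate $\hat g$ with $\lceil\sqrt b\rceil$ neighbours, treating ties as in [14]. Put $\hat g_j=\hat g(\tilde X_{-j})$. On the other $b$ observations, compute

* $\check\zeta_1$, the sum over $1\le j\le p$ of the empirical variances of $\hat g_0\hat g_j$;
* $\check\zeta_3$, the sum over $1\le j\le p$ of the empirical means of $(Y_0-\hat g_0)^2(Y_j-\hat g_j)^2$.

The vote is $\nu\big((\check\zeta_3/\check\zeta_1)^{1/2}\big)$, or $1$ if $\check\zeta_1=0$.

> **Algorithm 1.** For $i=1,2,\dots$, until the budget is spent:
>
> 1. Let $b_i$ be the largest integer with $2b_i^2<i$. Divide the first $2b_i^2$ observations into $b_i$ blocks of size $2b_i$ and compute their votes.
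> 2. Let $m_i'$ be the smaller of $i$ and the lower median of the votes. If $b_i=0$, let $m_i'=1$.
> 3. Let $m_i$ be the smaller of $m_i'$ and the number of repetitions left, and let $w_i=m_i/N$.

The second procedure is designed for uniform guarantees. For $N\ge16$, put
$$B_k=N2^{-k},\qquad c_k=\frac{B_k}{8\sqrt k},\qquad t_k=\frac{\sqrt N}{B_k},\qquad L=\max\{k:c_k\ge1\}.$$
The stages are numbered downwards from $L$ to $1$, and stage $k$ has budget $B_k$. Let $\operatorname{cl}$ denote projection onto $[1/64,64]$.

> **Algorithm 2.** Start from $\mu_L=1$. For $k=L,\dots,1$:
>
> 1. If $\mu_k<\sqrt2-t_k$, run each stage $l=k,\dots,1$ with $\lfloor B_l\rfloor$ explorations of one repetition, retain all these stages, and stop.
> 2. Run $n_k=\lfloor B_k/m_{(k)}\rfloor$ explorations with $m_{(k)}=\max(\nu(\mu_k),2)$ repetitions each. Retain the stage if $\mu_k\le B_k/k$.
> 3. If $k\ge2$, compute $\hat q=\mu_k^2\hat\zeta_1/\hat\zeta_3$ from this stage, with $\hat q=64$ if $\hat\zeta_3=0$. Set $\mu_{k-1}=\min\big(c_{k-1},\ \mu_k/\sqrt{\operatorname{cl}(\hat q)}\big)$.
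>
> An exploration in a stage $k\ge2$ has weight $m_i/N$ if the stage is retained, and weight $0$ otherwise. Stage 1 is always retained, and its explorations share the remaining weight equally.

Each weight is known before its exploration is drawn, as Definition 1 requires. The retention rule discards early stages in which $\mu_k$ is still climbing towards $m^*$. Step 1 decides when to give up repeating altogether.

### 4.2 Theoretical analysis

We begin with a fixed model.

**Theorem 1.** *For every model with $\mathrm EY^4<\infty$ and $\zeta_1>0$, Algorithm 1 satisfies $\sup_N N\mathcal E<\infty$.*

The algorithm is also close to the oracle at the level of the indices. By the oracle we mean Algorithm 1 with $m_i'=m^\dagger$, run on the same array of inputs and noises.

**Corollary 1.** *Suppose also that $v$ has a unique integer minimizer. Compute the estimators of $S'_j$ and $S''_j$ in [6, (5)–(6)] with the weights $w_i$ in place of $1/n$. Their values under Algorithm 1 and under the oracle differ by $O_P(1/T)$.*

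The constant in Theorem 1 depends on the model. The next bounds are uniform. Put $\bar m=\max(m^*,1)$ and $\bar n=N/\bar m$. Up to a factor of two, these are the oracle's numbers of repetitions and explorations.

**Theorem 2.** *Let $\zeta_3>0$, $\kappa\le\kappa_0$ and $N\ge\max(16,m^*)$. There is a constant $C$, depending only on $\kappa_0$, such that the following hold.*

*(i) Algorithm 2 satisfies*
$$\mathcal E\le C\left(\frac{\log(2+\bar n)}{\bar n}+\frac1{\bar m\sqrt{\bar n}}\right).$$

*(ii) Omit Step 1 and announce $\mu_k$ throughout stage $k$. If $m^*\ge1$, then*
$$\mathcal E^*\le C\,\frac{\log(2+\bar n)}{\bar n}.$$
*If $m^*<1$, the same bound holds with a constant that also depends on $m^*$.*

At a fixed model, part (ii) gives $\mathcal E^*=O((\log T)/T)$. This is the direct improvement of Theorem 3 in [6].

For the lower bounds, consider the models
$$f_\theta(X,Z)=\theta\operatorname{sgn}(X_1)+Z,\qquad\theta>0,$$
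with standard normal inputs and noise. They all have $\kappa\le5$. Let $\mathcal G_M$ be the set of those with $M\le m^*\le4M$.

**Theorem 3.** *There is $c>0$, depending only on $p$, such that the following hold for every procedure.*

*(i) For every integer $1\le M\le N/4$, with $n=N/M$,*
$$\sup_{\mathcal G_M}\mathcal E\ge c\left(\frac{\log n}{n}+\frac1{M\sqrt n}\right),\qquad \sup_{\mathcal G_M}\mathcal E^*\ge c\,\frac{\log n}n .$$

*(ii) The values of $\mathcal E$ at the two models with $m^*=1$ and $m^*=4$ sum to at least $1/(12N)$.*

*(iii) Suppose the procedure has two stages: the number of pilot explorations and their $m_i,\hat m_i$ are fixed in advance, and those of the later explorations are functions of the pilot. Then, whatever the weights,*
$$\sup_{\mathcal G_1}\mathcal E\ge cN^{-1/3},\qquad\sup_{\mathcal G_1}\mathcal E^*\ge cN^{-1/2}.$$

For fixed $p$ and $\kappa_0\ge5$, both rates of Theorem 2 are therefore minimax over the models with $\kappa\le\kappa_0$ and $M\le m^*\le4M$. They are attained without knowledge of $M$ or $\kappa_0$. By (ii), the rate in Theorem 1 cannot be replaced by $o(1/T)$. By (iii), aggregating two stages is not enough to reach the minimax rates.

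**Remark 1.** Take a discarded pilot of $N_0\asymp\sqrt N$ repetitions with $m=2$. By Lemma 1, it estimates $m^*$ with error $O_P(N_0^{-1/2})$. Since $v'(m^*)=0$, the variable $\widehat E_{K,m_0}$ of [6] becomes $O_P(N_0/N+1/N_0)=O_P(T^{-1/2})$. So removing the bias improves $T^{-2/5}$ to $T^{-1/2}$, and further uniform gains require more stages.

## 5 Illustration

Consider the linear test model $Y=X_1+\beta X_2+\sigma Z$ of [6], with standard normal variables. Here
$$\zeta_1=2(1+\beta^2)^2+1+\beta^4,\qquad\zeta_3=2\sigma^4 .$$
Thus $m^*$ is proportional to $\sigma^2$, while $\kappa$ does not depend on $\sigma$. A single constant in Theorem 2(i) serves for every $\sigma$ with $m^*\le N$.

The table gives the minimax rates when $m^*$ is of order $T^a$.

| Noise level | $\mathcal E$ | $\mathcal E^*$ |
|---|---|---|
| $a=0$ | $T^{-1/2}$ | $T^{-1}\log T$ |
| $0<a<1/3$ | $T^{-(1+a)/2}$ | $T^{-(1-a)}\log T$ |
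| $1/3\le a<1$ | $T^{-(1-a)}\log T$ | $T^{-(1-a)}\log T$ |

The worst-case value of $\mathcal E$ is not monotone in the noise. With little noise, the main cost is deciding between two neighbouring integers. With much noise, rounding is harmless, but there are few explorations to learn from.

## 6 Discussion

We have found the order of the cost of not knowing the optimal number of repetitions. For the actual variance it is $1/T$ at a fixed model, and Theorems 2 and 3 give the worst case for both criteria.

The lower bounds concern allocation and weighting for the estimators of Definition 1. They do not cover other designs or control variates. The algorithms do not remove the bias of the estimator of $S''_j$ identified in [6]. The constants have not been optimized, and no simulations are reported.

Two questions are left open. One is whether a single procedure has the properties of both Theorem 1 and Theorem 2(i). The other is the value of the sharp minimax constants.

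## A Proofs

Write $v^\dagger=v(m^\dagger)$ and $r(m)=v(m)/v^\dagger-1$. When $m^*>0$, put
$$\ell(\mu)=\frac\mu{m^*}+\frac{m^*}\mu-2=\frac{(\mu-m^*)^2}{\mu m^*}.$$
Then
$$v(\mu)-v(m^*)=\zeta_1m^*\ell(\mu),\qquad v^\dagger\ge v(m^*)\ge2\zeta_1m^*. \tag{4}$$

### Proof of Proposition 1

The error $\hat D-D=\sum w_i(\xi_i-D)$ is a sum of at most $N$ square integrable martingale differences. With (2), this gives unbiasedness and the identity.

Number the repetitions $t=1,\dots,N$ in the order in which they are made. Let $\alpha_t=m_i$ if repetition $t$ belongs to exploration $i$. If it is unused, let $\alpha_t=\infty$, with $v(\infty)=\infty$. Put $x=N^{-1}\sum_tv^\dagger/v(\alpha_t)$. By the Cauchy–Schwarz inequality,
$$1\le\Big(\sum_iw_i^2\frac{v(m_i)}{m_i}\Big)\Big(\sum_i\frac{m_i}{v(m_i)}\Big)=\Big(\sum_iw_i^2\frac{v(m_i)}{m_i}\Big)\frac{Nx}{v^\dagger}.$$
Since $1/x-1\ge1-x$, we get
$$N\mathcal E\ge\sum_{t=1}^N\mathrm E\rho(\alpha_t),\qquad\rho(a)=1-\frac{v^\dagger}{v(a)}. \tag{5}$$
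Every term is nonnegative, which proves the inequality. ∎

The same argument gives (5) for $\mathcal E^*$, with $\alpha_t=\hat m_i$ and with $\rho^*(a)=1-v(m^*)/v(a)$ in place of $\rho$.

### Proof of Theorem 1

Generate an infinite array of explorations and repetitions. The sequence $(m_i')$ is then defined for all $i$ and does not depend on $N$. Let $\mathcal M$ be the set of integer minimizers of $v$. It equals $\{m^\dagger\}$ or $\{m^\dagger,m^\dagger+1\}$, and $\nu(\mu)\in\mathcal M$ for all $\mu\ge0$ close enough to $m^*$.

We use Stone's theorem [14]. For any law of $(X,Y)$ on $\mathbb R^p\times\mathbb R$ with $\mathrm E|Y|^s<\infty$, $s\ge1$, the $k$-nearest neighbour estimate from $b$ observations satisfies $\mathrm E|\hat g(X)-g(X)|^s\to0$ when $k\to\infty$ and $k/b\to0$.

Take $s=4$. Each $\tilde X_{-j}$ has the law of $X$, so Hölder's inequality gives
$$\hat g_0\hat g_j\to g_0g_j,\qquad (Y_0-\hat g_0)(Y_j-\hat g_j)\to\varepsilon_0\varepsilon_j\qquad\text{in }L^2 .$$
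These variables and their squares therefore converge in $L^1$. By the law of large numbers, $\check\zeta_1\to\zeta_1$ and $\check\zeta_3\to\zeta_3$ in probability. So, for large $b$, a vote lies in $\mathcal M$ with probability at least $3/4$.

The votes at a given step are independent. Their median lies in $\mathcal M$ whenever more than half of them do. Hoeffding's inequality [10] gives
$$P(m_i'\notin\mathcal M)\le e^{-b_i/8}\quad\text{for all large }i. \tag{6}$$

By Proposition 1, $N\mathcal E=\mathrm E\sum_im_ir(m_i)$. We also have $m\,r(m)\le m^2v(1)/v^\dagger$ and $m_i\le m_i'\le i$. If $m_i'\in\mathcal M$, the $i$th term vanishes unless the exploration is cut short by the budget, which happens at most once. Hence
$$N\mathcal E\le\frac{v(1)}{v^\dagger}\Big((m^\dagger+1)^2+\sum_{i\ge1}i^2P(m_i'\notin\mathcal M)\Big).$$
The series converges by (6), since $b_i\sim\sqrt{i/2}$. ∎

### Proof of Corollary 1

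By (6), the event that $m_i'=m^\dagger$ for all $i>i_0$ has probability tending to one as $i_0\to\infty$. On this event, the two runs can differ only at explorations with $i\le i_0$ or $|i-N/m^\dagger|\le i_0^2+1$. These form a deterministic set of bounded size, and each has at most $\max(i_0,m^\dagger)$ repetitions.

The weighted averages of $\bar Y_0\bar Y_j$, $\bar Y_0$, $\overline{Y_0^2}$ and $(\bar Y_0)^2$ thus differ by $O_P(1/N)$ between the runs. The estimators are rational functions of these averages. Their denominators converge to limits that are at least $\operatorname{Var}g(X)$, which is positive because $\zeta_1>0$. ∎

### Proof of Theorem 2

Here $C$ denotes constants depending only on $\kappa_0$, and $\Lambda=\log(2+\bar n)\ge1$. The variables $\mu_k,m_{(k)},n_k$ refer to the run *without* Step 1. The full algorithm agrees with that run at the stages $k>\tau$, where
$$\tau=\max\{k:\mu_k<\sqrt2-t_k\},\qquad\max\emptyset=0 .$$
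The definitions give $2\le c_{k-1}/c_k<4$, $1\le c_L<4$ and $\mu_k\le c_k$. Together with (3), they yield
$$m_{(k)}\le2\max(\mu_k,1)\le2c_k,\qquad n_k\ge\frac{B_k}{2m_{(k)}}\ge2\sqrt k, \tag{7}$$
$$B_L\le32L,\qquad L\le\log_2N\le C\bar m\Lambda. \tag{8}$$

We first control one update, then the whole trajectory.

**Lemma 2.** *Let $\mu_k^\circ$ be the point of $[\mu_k/8,8\mu_k]$ closest to $m^*$. Let $d_k$ be the distance between $\log\mu_k^\circ$ and $\log(\mu_k/\sqrt{\operatorname{cl}(\hat q)})$. Then $d_k\le\log64$, and $\mathrm E(d_k^2\mid\text{earlier stages})\le C/n_k$.*

*Proof.* Put $q=(\mu_k/m^*)^2$. Then $d_k=\frac12|\log\operatorname{cl}(\hat q)-\log\operatorname{cl}(q)|\le\log64$. Let
$$\eta=\frac{|\hat\zeta_1-\zeta_1|}{\zeta_1+\zeta_3/\mu_k^2}+\frac{|\hat\zeta_3-\zeta_3|}{\zeta_3}.$$
By Lemma 1 and (3), the conditional mean of $\eta^2$ is at most $C/n_k$. It suffices to show that $d_k\le C\eta$, and this is clear if $\eta>1/8$.

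Let $\eta\le1/8$. Then $\hat\zeta_3\ge\zeta_3/2$, so
$$|\hat q-q|=\frac{|\mu_k^2(\hat\zeta_1-\zeta_1)-q(\hat\zeta_3-\zeta_3)|}{\hat\zeta_3}\le2\eta(1+q).$$
If $q\le128$, the claim follows because $\log\circ\operatorname{cl}$ is Lipschitz. If $q>128$, then $\hat q\ge(3q-1)/4>64$ and $d_k=0$. ∎

Define a moving target interval by
$$\mu_k^-=\min(m^*,c_k/4),\qquad\mu_k^+=\max(m^*,4^{k-L})\le\bar m .$$
Let $z_k$ be the distance from $\log\mu_k$ to $[\log\mu_k^-,\log\mu_k^+]$, and let $V_k=e^{3z_k}-1$.

**Lemma 3.** *We have $\mathrm EV_k^2\le C\beta_k$, where $\beta_k=\min(1,\bar m/B_k)$. In particular, $\mathrm Ee^{6z_k}\le C$ and $\mathrm E\mu_k^2\le C\bar m^2$.*

*Proof.* We have $z_L=0$, $\mu^-_{k-1}\le4\mu_k^-$ and $\mu^+_{k-1}\ge\mu_k^+/4$. Also,
$$\min(8\mu_k,m^*)\le\mu_k^\circ\le\max(\mu_k/8,m^*).$$
So $\log\mu_k^\circ$ is within $(z_k-\log2)_+$ of $[\log\mu_{k-1}^-,\log\mu_{k-1}^+]$. Taking a minimum with $c_{k-1}\ge\mu_{k-1}^-$ cannot increase the distance to that interval. Therefore
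$$z_{k-1}\le(z_k-\log2)_++d_k .$$
Since $d_k$ is bounded, it follows that
$$V_{k-1}\le e^{3d_k}(1+V_k/8)-1\le V_k/8+Cd_k(1+V_k).$$
Lemma 2 now gives
$$\mathrm EV_{k-1}^2\le\tfrac1{32}\mathrm EV_k^2+C\,\mathrm E\frac{(1+V_k)^2}{n_k}.$$

If $V_k>1$, the last ratio is at most $2V_k^2/\sqrt k$ by (7). If $V_k\le1$, then $\mu_k\le2\bar m$, and (7) bounds the ratio by $C\beta_k$. As $\beta_k\le2\beta_{k-1}$, the numbers $u_k=\mathrm EV_k^2/\beta_k$ satisfy
$$u_L=0,\qquad u_{k-1}\le\Big(\frac1{16}+\frac C{\sqrt k}\Big)u_k+C .$$
The multiplier is always at most $C$. It is at most $1/2$ except at a number of indices bounded in terms of $\kappa_0$. Hence $u_k\le C$. The last two claims follow from $e^{6z_k}=(1+V_k)^2$ and $\mu_k\le\bar me^{z_k}$. ∎

**Lemma 4.** *Let $I_k=\mathbf 1\{\mu_k\le B_k/k\}$ and $\bar\Delta=B_L+\sum_k[m_{(k)}+B_k(1-I_k)]$. Then $\mathrm E\bar\Delta\le C\bar m\Lambda$. If $m^*\ge1$, then also*
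$$B_k\mathrm E[I_k\ell(\mu_k)]\le Cm^*,\qquad\sum_kB_k\mathrm E[I_k\ell(\mu_k)]\le Cm^*\Lambda .$$

*Proof.* The term $B_L$ is covered by (8). Next, $\mathrm Em_{(k)}\le\min(B_k,C\bar m)$. At most $\log_2\bar n$ stages have $B_k>\bar m$, and the other budgets sum to at most $2\bar m$. Thus $\sum_k\mathrm Em_{(k)}\le C\bar m\Lambda$.

The stages with $B_k\le\bar m\Lambda$ have total budget at most $2\bar m\Lambda$. The others have $k\le C\Lambda$. For them, Markov's inequality gives $B_kP(I_k=0)\le C\Lambda^2\bar m^2/B_k$, and these bounds sum to at most $C\bar m\Lambda$. This proves the first claim.

Let $m^*\ge1$. If $c_k\ge4m^*$, then $\mu_k^-=\mu_k^+=m^*$ and $\ell(\mu_k)\le V_k^2$. Lemma 3 gives $B_k\mathrm E\ell(\mu_k)\le Cm^*$. There are at most $\log_2\bar n$ such stages.

If $c_k<4m^*$, then $\mu_k<4m^*$, so $\ell(\mu_k)\le9m^*/\mu_k$. Moreover, $\mu_k\ge e^{-z_k}c_k/4$, so $B_k/\mu_k\le32\sqrt k\,e^{z_k}$. Since $I_k=1$ means $B_k/\mu_k\ge k$,
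$$B_kI_k\ell(\mu_k)\le9m^*\frac{(B_k/\mu_k)^6}{k^5}\le\frac{Cm^*e^{6z_k}}{k^2}.$$
The expectation is at most $Cm^*/k^2$, which is summable. ∎

**The weights.** Consider either version of the algorithm. Let $U_k$ be the number of repetitions used in stage $k$, and let $\Delta=N-\sum_{\text{retained}}U_k$. Then $0\le\Delta\le\min(N,\bar\Delta)$ and $U_1\ge N/4$.

Take any numbers $r_k\ge0$, and let $k(i)$ be the stage of exploration $i$. Stage 1 has total weight $(U_1+\Delta)/N$, so
$$\begin{aligned}N^2\sum_i\frac{w_i^2(1+r_{k(i)})}{m_i}-N
&=\Delta+\frac{\Delta^2}{U_1}+\sum_{\substack{k\ge2\\\text{retained}}}U_kr_k+\frac{(U_1+\Delta)^2}{U_1}r_1\\
&\le5\bar\Delta+8\sum_{\text{retained}}B_kr_k .\end{aligned} \tag{9}$$

**Proof of (ii).** Apply (9) with $r_k=v(\mu_k)/v(m^*)-1$, which is at most $\ell(\mu_k)/2$ by (4). If $m^*\ge1$, Lemma 4 gives $N\mathcal E^*\le Cm^*\Lambda$, as claimed.

If $m^*<1$, put $k_0=\max(2,\log_4(1/m^*))$. When $L-k\ge k_0$, we have $\mu_k^\pm=m^*$, so $B_k\mathrm E\ell(\mu_k)\le C$ by Lemma 3. At most $k_0+1$ stages remain. They satisfy $8^{-k_0}\le\mu_k\le8^{k_0}$ and $B_k\le2^{k_0}\cdot32L$. Hence $N\mathcal E^*\le C'\log N$, with $C'$ depending on $\kappa_0$ and $m^*$.

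**Proof of (i): rounding.** Let $m^\ddagger=\max(m^\dagger,2)$ and $s_k=r(m_{(k)})-r(m^\ddagger)\ge0$. We claim that
$$\sum_kB_k\mathrm E[I_ks_k]\le C(\bar m\Lambda+\sqrt{\bar n}). \tag{10}$$

Suppose $m^*<1$. Then $s_k=0$ unless $\mu_k>2$. In that case $s_k\le m_{(k)}\le2e^{z_k}\le V_k^2$. Lemma 3 and (8) give (10).

Suppose $m^*\ge1$. The integer $m_{(k)}$ minimizes $m+\mu_k^2/m$ over the integers $m\ge2$. Consequently
$$v(m_{(k)})-v(m^\ddagger)\le\zeta_1(m^{*2}-\mu_k^2)\Big(\frac1{m_{(k)}}-\frac1{m^\ddagger}\Big).$$
If $m^*/2\le\mu_k\le2m^*$, then (3) gives $|m_{(k)}-m^\ddagger|\le|\mu_k-m^*|+2$ and $m_{(k)}m^\ddagger\ge m^{*2}/4$. Also, $|\mu_k-m^*|\le m^*\sqrt{2\ell(\mu_k)}$. With (4), we obtain
$$s_k\le C\Big(\ell(\mu_k)+\frac{\sqrt{\ell(\mu_k)}}{m^*}\Big).$$
This bound also holds for the other values of $\mu_k$. Indeed, there $\ell(\mu_k)\ge1/2$ and $2s_k\le\ell(m_{(k)})\le2\ell(\mu_k)+6$.

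By Lemma 4 and the Cauchy–Schwarz inequality, $B_k\mathrm E[I_k\sqrt{\ell(\mu_k)}]\le C\sqrt{B_km^*}$. These bounds sum to at most $C\sqrt{Nm^*}=Cm^*\sqrt{\bar n}$. Lemma 4 also controls the terms in $\ell(\mu_k)$, and (10) follows.

**Proof of (i): the switch to one repetition.** Apply (9) with $r_k=s_k+r(m^\ddagger)$ for $k>\tau$ and $r_k=r(1)$ for $k\le\tau$. By Proposition 1, Lemma 4 and (10),
$$N\mathcal E\le C(\bar m\Lambda+\sqrt{\bar n})+8R,\qquad R=r(m^\ddagger)\sum_kB_kP(\tau<k)+r(1)NP(\tau\ge1).$$
It remains to show that $R\le C(\bar m+\sqrt{\bar n})$. If $m^*=\sqrt2$, then $R=0$.

*Case $m^*<\sqrt2$.* Put $\delta=\sqrt2-\bar m$. Then $r(1)=0$ and $r(2)\le1-m^{*2}/2\le3\delta$.

The stages with $t_k>\delta/2$ have total budget at most $4\sqrt N/\delta$. Since $t_k=2^k/\sqrt N$, there are at most $\delta\sqrt N$ other stages. At such a stage, $\tau<k$ implies $\mu_k\ge\bar m+\delta/2$, and hence $V_k\ge\delta$. Lemma 3 gives $B_kP(\tau<k)\le C/\delta^2$. Altogether, $R\le C\sqrt N\le C\sqrt{\bar n}$.

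*Case $m^*>\sqrt2$.* Put $\delta=m^*-\sqrt2$. Now $m^\dagger\ge2$, so $r(m^\ddagger)=0$ and
$$v(1)-v^\dagger=\zeta_1(1-1/m^\dagger)(m^{*2}-m^\dagger)\le2\zeta_1m^*\delta .$$
Thus $r(1)\le\delta$ and $R\le\delta N\sum_kP(F_k)$, where $F_k=\{\mu_k<\sqrt2-t_k\}$.

If $c_k\ge4m^*$, then on $F_k$ we have $V_k=(m^*/\mu_k)^3-1\ge m^{*2}(\delta+t_k)/2^{3/2}$. By Lemma 3,
$$P(F_k)\le\frac{C\,t_k}{m^{*3}\sqrt N\,(\delta+t_k)^2}.$$
The $t_k$ form a geometric sequence of ratio $2$, so splitting at $t_k=\delta$ gives $\sum_kt_k/(\delta+t_k)^2\le4/\delta$. These stages contribute at most $C\sqrt N/m^{*3}\le C\sqrt{\bar n}$ to $R$.

If $c_k<4m^*$, then $F_k$ requires $B_k>\sqrt{N/2}$ and $e^{z_k}\ge c_k/(4\sqrt2)$. Therefore $P(F_k)\le Cc_k^{-6}\le CL^3/N^3$. These stages contribute at most $C\delta L^4/N^2\le C\bar m$.

Dividing the bound on $N\mathcal E$ by $N=\bar m\bar n$ completes the proof. ∎

### Proof of Theorem 3

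Here $c$ and $C$ denote positive constants depending only on $p$.

**The models.** Put $\gamma=\sqrt{p/(p-1)}\in(1,\sqrt2]$. For $f_\theta$,
$$\zeta_1=(p-1)\theta^4,\qquad\zeta_2=2p\theta^2,\qquad\zeta_3=p,\qquad m^*=\gamma/\theta^2 .$$
The norm $|H_1|$ is constant. Minkowski's inequality gives $\|H_2\|_4^2\le2\sqrt3\,p\theta^2$ and $\|H_3\|_4^2\le3p$. Hence $\kappa\le5$.

We have $v(a)=\zeta_1m^*(2+2\gamma+\ell(a))$, with $4\le2+2\gamma\le5$. On $\mathcal G_M$, we also have $\ell(m^\dagger)\le\ell(\lceil m^*\rceil)\le M^{-2}$. It follows that
$$\rho^*(a)\ge\tfrac16\min(\ell(a),1),\qquad\rho(a)\ge\rho^*(a)-\frac1{4M^2}. \tag{11}$$

Let $G_{t,j}$ be i.i.d. $N(\theta,1)$ variables, independent of the inputs and of the randomization. The experiment can be realized by letting the $j$th output of repetition $t$ be $G_{t,j}$ times the sign of its first input. Call a variable *$t$-measurable* if it depends only on the $G_{s,j}$ with $s\le t$, the inputs and the randomization. The variable $\alpha_t$ in (5) is $(t-1)$-measurable.

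We prove three bounds.

**(a) Estimation.** *There is a prior $\Pi$ on $\mathcal G_M$ such that, for every $t\ge0$ and every $t$-measurable $\alpha\in(0,\infty]$,*
$$\int\mathrm E\rho^*(\alpha)\,d\Pi\ge\frac{cM}{M+t}.$$

Write $\theta=\vartheta\sqrt{\gamma/M}$, so that $m^*=M/\vartheta^2$ with $\vartheta\in[1/2,1]$. Let $\hat\vartheta$ be the projection of $\sqrt{M/\alpha}$ onto this interval. Then
$$\ell(\alpha)\ge\ell(M/\hat\vartheta^2)=(\vartheta/\hat\vartheta-\hat\vartheta/\vartheta)^2\ge(\hat\vartheta-\vartheta)^2 ,$$
so $\rho^*(\alpha)\ge(\hat\vartheta-\vartheta)^2/6$.

The van Trees inequality [3] states that, in a Gaussian location model with Fisher information $J$, the Bayes mean squared error is at least $1/(J+J_\Pi)$. Here $J_\Pi$ is the Fisher information of the prior, whose density must be absolutely continuous and vanish at the endpoints. Take the density $4\cos^2(2\pi(\vartheta-3/4))$. Then $J_\Pi=16\pi^2$ and $J=(p+1)\gamma t/M$, which proves (a).

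**(b) Testing.** *For each $s\ge M$, there are two models in $\mathcal G_M$ such that every $s$-measurable $\alpha\in\{1,2,\dots,\infty\}$ satisfies*
$$\mathrm E_+\rho(\alpha)+\mathrm E_-\rho(\alpha)\ge\frac c{\sqrt{Ms}}.$$

Take $m_\pm^{*2}=2M(2M+1)(1\pm\delta)$, where $\delta=c_0\sqrt{M/s}$ and $c_0\le1/2$. Both models lie in $\mathcal G_M$. They satisfy
$$v(2M)-v(2M+1)=\pm\delta\zeta_1,\qquad v^\dagger\le v(2M)\le22M\zeta_1 .$$
By convexity of $v$, we have $\rho(\alpha)\ge\delta/(23M)$ under the first model when $\alpha\le2M$, and under the second when $\alpha>2M$.

Since $|\theta_+-\theta_-|\le C\delta/\sqrt M$, the Kullback–Leibler divergence for $s$ repetitions is at most $Cs\delta^2/M=Cc_0^2$. For small $c_0$, Pinsker's inequality [12] bounds the total variation distance by $1/2$. Then $P_+(\alpha\le2M)+P_-(\alpha>2M)\ge1/2$, which proves (b).

**(c) No information.** *For each $a$, the values of $\rho(a)$ at the models with $m^*=1$ and $m^*=4$ sum to at least $1/12$. The same holds for $\rho^*$.*

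Indeed, $\rho=\rho^*$ at these two models, and $\ell(a)\ge1/2$ for at least one of them. Now apply (11).

**Conclusion.** For $N'\le N$, we have $\sum_{t=1}^{N'}M/(M+t-1)\ge M\log(1+N'/M)$. With $N'=N$, the relaxed form of (5) and (a) give the bound on $\mathcal E^*$ in (i).

For $\mathcal E$, keep only the first $N'=M\lfloor\sqrt n\rfloor$ terms of (5). By (11) and (a),
$$\sup_{\mathcal G_M}\mathcal E\ge c\,\frac{\log n}n-\frac1{4M\sqrt n}.$$
By (5) and (b) with $s=N$, we also have $\sup_{\mathcal G_M}\mathcal E\ge c/(M\sqrt n)$. A convex combination of these two bounds proves (i).

The law of $\alpha_1$ does not depend on $\theta$. So (c) and the first term of (5) prove (ii).

For (iii), let the pilot have $N_0$ repetitions. By (5) and (c), both suprema are at least $N_0/(24N)$. This suffices if $N_0>N/2$. Otherwise, at least $N/2$ further terms of (5) involve $N_0$-measurable variables. With $M=1$, the bounds (a) and (b) then give
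$$\sup_{\mathcal G_1}\mathcal E^*\ge\frac c{1+N_0},\qquad\sup_{\mathcal G_1}\mathcal E\ge\frac c{\sqrt{1+N_0}}.$$
Combining each with $N_0/(24N)$ and minimizing over $N_0$ gives the orders $N^{-1/2}$ and $N^{-1/3}$. ∎

## B Moment calculations

### Proof of Lemma 1

Given the inputs, $Q_i$ and $Q_i'$ are independent with common mean $D+H_1$. Each inner product in $\hat\zeta_1$ therefore has mean $2\zeta_1$. Given the inputs, the differences $A_{ij}-A'_{ij}$, $0\le j\le p$, are independent and centered, with variances $2\mathrm E(\varepsilon_j^2\mid X,\tilde X)/h$. Hence $\mathrm E\hat\zeta_3=\zeta_3$.

For i.i.d. centered random vectors $\Xi_1,\dots,\Xi_h$, expanding the fourth power gives
$$\mathrm E\Big|\sum_l\Xi_l\Big|^4=h\,\mathrm E|\Xi_1|^4+h(h-1)\big[(\mathrm E|\Xi_1|^2)^2+2\mathrm E\langle\Xi_1,\Xi_2\rangle^2\big]\le3h^2\mathrm E|\Xi_1|^4. \tag{12}$$

Let bars denote averages over $h$ repetitions. Applying (12) conditionally on the inputs gives
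$$\|(g_0\bar\varepsilon_j+g_j\bar\varepsilon_0)_j\|_4\le3^{1/4}h^{-1/2}\|H_2\|_4 .$$
For the product term, apply (12) twice. First condition on the inputs and the noises of index $0$. Then condition on the inputs and the noises of indices $j\ge1$. This gives
$$\|(\bar\varepsilon_0\bar\varepsilon_j)_j\|_4\le\sqrt3\,h^{-1}\|H_3\|_4. \tag{13}$$
By (1) and $h\ge m/3$,
$$\|Q_1-D\|_4^2\le3\kappa\Big(\zeta_1+\frac{\sqrt{3\zeta_1\zeta_3}}h+\frac{3\zeta_3}{h^2}\Big)\le C\kappa\Big(\zeta_1+\frac{\zeta_3}{m^2}\Big).$$
The inner products in $\hat\zeta_1$ are independent, and each has $L^2$ norm at most $4\|Q_1-D\|_4^2$. This proves the first bound.

Finally, the vector $\big((A_{i0}-A'_{i0})(A_{ij}-A'_{ij})\big)_j$ is a signed sum of four vectors, each distributed as the one in (13). So $\hat\zeta_3$ is an average of $n$ i.i.d. variables with $L^2$ norm at most $12\kappa\zeta_3$. This proves the second bound. ∎
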